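# When Does Uncertainty Certify Grokking? A Sharp Task-Diversity Threshold for In-Context Modular Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on linear functions modulo a prime $p$ can abruptly learn to solve unseen tasks in context, and their epistemic uncertainty has been observed to collapse when they do. We ask when the converse holds: can a model be confident on unseen tasks and still be wrong? We prove that it cannot, provided that it fits enough random training tasks and is sufficiently stable under reordering four examples. With $(3/2+\eta)\,p\log p$ training tasks out of $p^2$, the two-example error of *every* predictor is at most a constant times the sum of its training error, its predictive entropy, and a normalized order dependence. The last two terms need no labels, and the bound involves no architecture, capacity measure or calibration assumption. The constant $3/2$ is sharp, and no term can be removed. In particular, epistemic uncertainty alone is not a certificate. The proof reads the model's answers as lines in a finite plane and establishes a quantitative rigidity theorem for random task sets.

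## 1 Introduction

In-context learning (ICL) allows a trained model to infer a new task from a few demonstrations, and is often interpreted as implicit Bayesian inference (Xie et al., 2022). On algorithmic problems, generalization may appear long after the training data have been fitted, a phenomenon called *grokking* (Power et al., 2022). He et al. (2024) combined the two settings using linear functions of two variables modulo a prime. On these tasks, Qchohi and Rossi (2026) found that epistemic uncertainty collapses when the transformer generalizes, and proposed it as a diagnostic that needs no labels.

Such a diagnostic faces an obstacle. Permuting a model's possible answers changes its accuracy but leaves every entropy unchanged. Uncertainty can therefore certify correctness only if the training tasks rule out every coherent but incorrect way of answering on the other tasks. In this work, we determine when they do.

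Our contributions are as follows. (1) We bound the error on all tasks by the error on the training tasks and two label-free statistics. The bound is linear and holds simultaneously for all predictors. (2) We show that this certificate has a sharp threshold at $\frac32 p\log p$ random training tasks. (3) We show that each ingredient is necessary, and that the certificate transfers accuracy to unseen *tasks* but not to unseen *inputs*.

**Related Works.** Qchohi and Rossi (2026) support their experiments with Bayesian linear regression, where the uncertainty that peaks is that of a success indicator involving the true label. They do not bound the error on the modular tasks. Jiang et al. (2022) equate ensemble disagreement with test error under a calibration assumption, whose verification itself needs labels (Kirsch and Gal, 2022). Falck et al. (2024) test consequences of exchangeability on model-generated sequences to decide whether ICL is Bayesian. Our order statistic follows this idea, but we use it to deduce correctness. The spirit is also that of program self-testing (Blum et al., 1993), although our statistics perform no arithmetic on the model's answers. Task-diversity transitions are known for particular models of in-context regression (Raventós et al., 2023; Lu et al., 2025), while ours concerns all predictors at once.

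The closest mathematical precedents come from finite geometry. Building on Kahn's (1992) theorem on random lines, Boros et al. (2005) showed that every large projective plane of order $n$ is determined by some $22\,n\log n$ of its lines. In dual form, this is an analogue of the zero-error case of our theorem. We obtain the sharp constant for our setting and a linear error bound, for predictors that need not define a plane at all. One ingredient, Lemma B.2, is a version of the stability theorem of Szőnyi and Weiner (2012).

## 2 Preliminaries

**Tasks.** Let $p\ge5$ be prime and $V=\mathbb F_p^2$. A task $w\in V$ gives an input $x$ the label $w\cdot x$. The training tasks form a set $\mathcal T\subset V$ of size $T\ge1$, and $\rho=T/p^2$ is the fraction of tasks seen.

The nonzero inputs fall into $p+1$ *directions*, or classes of proportional vectors. We fix an input set $\mathcal X\subset V\setminus\{0\}$ that meets every direction, such as the training inputs or the test inputs. To sample $x_1,x_2,\dots$, we choose distinct uniform directions and then a uniform element of $\mathcal X$ in each. An *example* is a pair $e_i=(x_i,z_i)$ with $z_i\in\mathbb F_p$.

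**Uncertainty decomposition.** A *predictor* $M$ is any map from a context and a query to a distribution on $\mathbb F_p$. For a Bayesian network it is the model average $M=\mathbb E_{\theta\sim q}M_\theta$. The total, aleatoric and epistemic uncertainties of a prediction are $\mathbb H[M]$, $\mathbb E_q\mathbb H[M_\theta]$, and their difference. Logarithms are natural.

## 3 Error, Uncertainty and Order Dependence

**Error.** Let $\mathrm{err}(w)$ be the probability that a label sampled from $M(\cdot\mid e_1,e_2,x_3)$ is wrong when $e_1,e_2$ come from task $w$. Its averages over $\mathcal T$, $V\setminus\mathcal T$ and $V$ are $\mathrm{err}_{\rm id}$, $\mathrm{err}_{\rm ood}$ and
$$\mathrm{err}=\rho\,\mathrm{err}_{\rm id}+(1-\rho)\,\mathrm{err}_{\rm ood}.$$
Predicting the most likely label at most doubles these errors.

**Uncertainty without labels.** Two examples in distinct directions fit exactly one task. Drawing $z_1,z_2$ uniformly therefore gives a correct context for a uniform task, with no access to ground truth. We write $\mathrm{EU}$ and $\mathrm{AU}$ for the mean uncertainties on such contexts, and define the mean *doubt*
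$$U=\mathbb E\Big[1-\max_z M(z\mid e_1,e_2,x_3)\Big].$$
Since $\mathbb H[M]\ge-\log\max M\ge1-\max M$, we have $U\le \mathrm{EU}+\mathrm{AU}$. Also $U\le\mathrm{err}$, because the true label has probability at most $\max M$.

**Order dependence.** Given $\mathbf x=(x_1,\dots,x_4)$, draw two labels uniformly and let the model generate the other two:
$$P_{\mathbf x}(z_1,\dots,z_4)=p^{-2}\,M(z_3\mid e_1,e_2,x_3)\,M(z_4\mid e_1,e_2,e_3,x_4).$$
Let $P^\pi_{\mathbf x}$ be the law of the same four labels when the inputs are visited in the order $\pi\in S_4$.

**Definition 3.1 (Order dependence).** For $K\ge1$ and uniform $\pi$, set
$$\mathrm{OD}_K=\mathbb E_{\mathbf x,\pi}\sum_{\mathbf z}\big(P_{\mathbf x}(\mathbf z)-K P^\pi_{\mathbf x}(\mathbf z)\big)_+ .$$

This is an averaged hockey-stick divergence. It is nonincreasing in $K$, and $\mathrm{OD}_1$ is an averaged total variation distance. It vanishes exactly when reordering changes probabilities by at most a factor $K$. It can be estimated by generating a sequence, shuffling it, and averaging $(1-KP^\pi_{\mathbf x}/P_{\mathbf x})_+$.

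## 4 When Uncertainty Certifies Grokking

In the next two theorems, $\mathcal T$ is a uniformly random $T$-element subset of $V$. "With high probability" means with probability tending to one as $p\to\infty$.

**Theorem 4.1 (Uncertainty certificate).** *For every $\eta>0$ there is a constant $C$ with the following property. If $T\ge(\frac32+\eta)\,p\log p$, then with high probability, simultaneously for every predictor $M$, input set $\mathcal X$ and $K\ge1$,*
$$U\;\le\;\mathrm{err}\;\le\;CK^2\Big(\mathrm{err}_{\rm id}+U+\frac{\mathrm{OD}_K}{\rho}\Big). \tag{1}$$
*In particular, the upper bound holds with $\mathrm{EU}+\mathrm{AU}$ in place of $U$.*

Suppose that a model fits its training tasks, and that reordering changes its probabilities by at most a constant factor. Then its doubt equals its error up to a constant factor, even if it has seen only a fraction $O(\log p/p)$ of the tasks.

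**Theorem 4.2 (Sharpness of the threshold).** *For every $\eta>0$, if $T\le(\frac32-\eta)\,p\log p$, then with high probability some predictor has*
$$\mathrm{err}_{\rm id}=\mathrm{EU}=\mathrm{AU}=\mathrm{OD}_1=0\qquad\text{and}\qquad\mathrm{err}>0.$$
*Thus (1) fails for every $C$.*

**Remark 4.1 (Grokking time).** Theorem 4.1 covers all checkpoints of all training runs. Fix $\epsilon>0$, put $\epsilon'=\epsilon/(2CK^2)$, and consider a phase of training in which $\mathrm{err}_{\rm id}+\mathrm{OD}_K/\rho\le\epsilon'$. Within that phase, the error reaches $\epsilon$ no earlier than $U$ reaches $\epsilon$, and no later than $U$ reaches $\epsilon'$.

**Remark 4.2 (Accurate models pass).** Fano's inequality gives $\mathrm{EU}+\mathrm{AU}\le h_2(\mathrm{err})+\mathrm{err}\log p$, where $h_2$ is the binary entropy. Comparing both orders with a correctly labeled sequence gives $\mathrm{OD}_1\le2(\mathrm{err}+\mathrm{err}_3)$, where $\mathrm{err}_3$ is the error with three correct examples.

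We next show that the hypotheses are needed.

**Proposition 4.1 (Limits of the certificate).** *For every task set $\mathcal T$ there are predictors with the following properties.*

* *(a) **Uncertainty is needed.** If $T/p\to\infty$ and $\rho\to0$, one can have $\mathrm{err}_{\rm id}=0$, $\mathrm{OD}_1=o(\rho)$ and $\mathrm{err}\to1$. In addition, one can arrange either $\mathrm{EU}=0$ or $\mathrm{AU}=0$.*
* *(b) **The factor $1/\rho$ is needed.** One can have $\mathrm{err}_{\rm id}=\mathrm{EU}=\mathrm{AU}=0$, $\mathrm{OD}_1\le2\rho$ and $\mathrm{err}\ge(1-\rho)(1-\frac3{p+1})$.*
* *(c) **Long-context training accuracy is not enough.** One can have $\mathrm{EU}=\mathrm{AU}=\mathrm{OD}_1=0$, no error on training tasks given four or more examples, and $\mathrm{err}\ge1-\frac3{p+1}$.*
* *(d) **Unseen inputs are not certified.** Given disjoint input sets $\mathcal X_{\rm train}$ and $\mathcal X_{\rm test}$, one can have $\mathrm{EU}=\mathrm{AU}=\mathrm{OD}_1=0$ on both, $\mathrm{err}=0$ on the first, and $\mathrm{err}\ge1-\frac3{p+1}$ on the second.*

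In the four evaluation splits of Qchohi and Rossi (2026), the certificate carries accuracy from ID Train to OOD Train, and from ID Val to OOD Val. By the construction for (d), it cannot carry accuracy from ID Train to ID Val.

## 5 Why Confidence Forces Correctness

We describe the mechanism here and give full proofs in the appendices.

**Answers as lines.** Fix a set $R$ with one input in each direction. A *labeling* $g:R\to\mathbb F_p$ determines the lines $\ell_x=\{v\in V:v\cdot x=g(x)\}$, one in each parallel class of the task plane. Define
$$N_g(v)=|\{x\in R:v\in\ell_x\}|,\qquad d(g)=p+1-\max_vN_g(v),\qquad B_g=\{v:N_g(v)\ne1\}.$$
Thus $d(g)$ is the Hamming distance from $g$ to the nearest linear function. If $g$ is the labeling of a task $w$, then all its lines pass through $w$ and cover every other task exactly once. We call a task set rigid if it detects departures from this pattern.

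**Definition 5.1 (Rigid task set).** For $\kappa\in(0,1]$, the set $\mathcal T$ is *$\kappa$-rigid* if:

* (R1) every line contains at most $4T/p$ tasks of $\mathcal T$;
* (R2) $|(\mathcal T\setminus\{w\})\cap B_g|\ge\kappa\,(T/p)\,d(g)$ for every labeling $g$ and every $w$ with $N_g(w)\ge2$.

Both conditions concern only lines, so they do not depend on $R$.

**From confidence to exact covers.** Prompt the model with an unseen task and record its confident answers. Suppose that two of them fit a training task. After moving those two to the front, the model should follow that training task, which contradicts the original prompt. Training tasks are therefore rarely covered twice. A counting argument shows that they are covered about once on average, so they are also rarely missed. Rigidity then forces the answers to be nearly linear.

**Proposition 5.1 (Rigidity gives the certificate).** *If $\mathcal T$ is $\kappa$-rigid, then (1) holds for all $M$, $\mathcal X$ and $K$, with $C=14000/\kappa$.*

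**Theorem 5.1 (Random task sets are rigid).** *For every $\eta>0$ there is $\kappa>0$ such that a uniformly random set of $T\ge(\frac32+\eta)\,p\log p$ tasks is $\kappa$-rigid with high probability.*

Together these prove Theorem 4.1. The constant $3/2$ comes from parallel lines. There are about $p^3/2$ parallel pairs, and near the threshold each misses $\mathcal T$ with probability about $e^{-2T/p}$. The labels of such a pair can be swapped without detection. Most of the proof of Theorem 5.1 consists of showing that no larger modification survives beyond this point.

**Remark 5.1 (The modulus 29).** At $p=29$, we have $\frac32p\log p\approx146$. This lies between the grid values $128$ and $256$ where Qchohi and Rossi (2026) observe the transition. The agreement is only suggestive: our threshold is asymptotic, concerns certification rather than training, and does not use their parallelogram sampling. A finite statement is also available. At $p=29$, a uniformly random set of $512$ tasks is $\frac1{500}$-rigid with probability above $0.9999$ (Appendix B.4).

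**Takeaway.** Above the threshold, a model that fits its training tasks cannot be confident, stable under reordering, and wrong on the remaining tasks. Below the threshold, it can.

## 6 Concluding Remarks

We gave conditions under which a collapse of predictive uncertainty proves task generalization in modular ICL, and found the task diversity at which they become sufficient. The result suggests reporting order dependence alongside both components of uncertainty.

The certificate concerns accuracy with two examples, so it may say nothing about a model that succeeds only with long contexts. Its constants are large, and we have not evaluated it on trained networks. Finally, the counterexample in Theorem 4.2 has error only of order $p^{-2}$. We leave open whether (1), with an added $o(1)$ term, holds for $p\ll T\ll p\log p$.

## A From Rigidity to the Certificate

### A.1 Reduction and notation

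Choose one uniform input of $\mathcal X$ in each direction, and call the resulting set $R$. Sampling distinct uniform elements of $R$ reproduces our input distribution. All terms of (1) are averages over inputs, so it suffices to prove (1) for fixed $R$.

Let $P$ and $P^\pi$ be the joint laws of the four examples, including their inputs. Put
$$s=T/p,\qquad\delta=24\,\mathrm{OD}_K,\qquad\iota=KU+\delta,\qquad\Gamma=K(\mathrm{err}_{\rm id}+U)+\delta/\rho.$$
Note that $\iota\le\Gamma$. Since there are $24$ orders, every event $G$ and every $\pi$ satisfy
$$P(G)\le KP^\pi(G)+\delta. \tag{2}$$
Under $P^\pi$, the sequence $(e_{\pi(1)},\dots,e_{\pi(4)})$ has law $P$. Hence, for distinct $i,j,k$ and any set $G$ of triples,
$$P\big((e_i,e_j,e_k)\in G\big)\le K\,P\big((e_1,e_2,e_3)\in G\big)+\delta. \tag{3}$$

Let $w_{ij}$ be the task fitting $e_i$ and $e_j$. Let $g_{ij}$ be the labeling that agrees with these two examples and equals $\arg\max M(\cdot\mid e_i,e_j,x)$ at every other $x\in R$. Ties are always broken by a fixed rule. Since $w_{12}$ is uniform and independent of the inputs, (3) gives
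$$P\big(z_k\ne g_{ij}(x_k)\big)\le\iota,\qquad P\big(w_{ij}\in\mathcal T,\ z_k\ne w_{ij}\cdot x_k\big)\le K\rho\,\mathrm{err}_{\rm id}+\delta. \tag{4}$$

Write $g=g_{12}$ and $\mathcal T'=\mathcal T\setminus\{w_{12}\}$. The set of doubtful inputs is
$$J=\Big\{x\in R\setminus\{x_1,x_2\}:M(g(x)\mid e_1,e_2,x)<1-\tfrac1{4K}\Big\}.$$
Markov's inequality gives $\mathbb E|J|\le4KpU\le4p\iota$. Let $N'(v)$ count the lines of $g$ through $v$ whose input is not in $J$. By (R1),
$$\mathbb E\sum_{a\in\mathcal T}\big(N_g(a)-N'(a)\big)\le4s\,\mathbb E|J|\le16T\iota. \tag{5}$$

### A.2 Training tasks are covered about once

**Lemma A.1 (Double coverage).** $\ \mathbb E\sum_{a\in\mathcal T'}N'(a)(N'(a)-1)\le8T\Gamma$.

*Proof.* For $i\ne j$, let $D_{ij}$ be the event that $x_i,x_j\notin J$ and that the lines of $g$ at $x_i,x_j$ meet in $\mathcal T'$. This event depends only on $(e_1,e_2,x_3,x_4)$. On $D_{ij}$, either $w_{ij}\in\mathcal T'$, or $z_k\ne g(x_k)$ for some $k\in\{i,j\}$.

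If $w_{ij}\in\mathcal T'$, then $w_{ij}$ fails to fit $e_1$ or $e_2$. By (4), this has probability at most $2(K\rho\,\mathrm{err}_{\rm id}+\delta)$.

For $k\in\{i,j\}$, the probability $P(D_{ij},\,z_k\ne g(x_k))$ is zero if $k\le2$, and at most $P(D_{ij})/4$ if $k=3$. If $k=4$, apply (2) with the transposition $\pi=(3\,4)$. Under $P^\pi$, the tuple $(e_1,e_2,x_3,x_4)$ keeps its law, and $z_4$ is drawn from $M(\cdot\mid e_1,e_2,x_4)$. The probability is therefore at most $K\cdot P(D_{ij})/(4K)+\delta$.

Adding these bounds and rearranging gives
$$P(D_{ij})\le4K\rho\,\mathrm{err}_{\rm id}+6\delta.$$
The sum in the lemma counts ordered pairs of inputs outside $J$ whose lines meet in $\mathcal T'$. Its expectation is
$$(p-1)(p-2)P(D_{34})+2(p-1)\big(P(D_{13})+P(D_{23})\big).$$
The coefficients sum to at most $1.2p^2=1.2T/\rho$, which proves the claim. ∎

**Lemma A.2 (Mean coverage).** $\ \mathbb E\sum_{a\in\mathcal T'}(1-N'(a))\le24T\iota$.

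*Proof.* Let $n(x,z)=|\{a\in\mathcal T:a\cdot x=z\}|$. This has mean $s$ over uniform $z$, and is at most $4s$ by (R1). In particular, $\mathbb E\,n(x_i,g(x_i))=s$ for $i=1,2$.

Given $(e_1,x_2,x_3)$, define two maps of $\mathbb F_p$ by $\psi(z_2)=g_{12}(x_3)$ and $\chi(z_3)=g_{13}(x_2)$. By (4), $P(\chi(\psi(z_2))\ne z_2)\le2\iota$. The label $z_2$ is conditionally uniform, and $\psi$ is injective on the fixed points of $\chi\circ\psi$. So the image of $\psi$ omits at most $2p\iota$ labels in expectation, and
$$\mathbb E\,n(x_3,g(x_3))\ge\frac1p\,\mathbb E\sum_{z\in\operatorname{im}\psi}n(x_3,z)\ge s-8s\iota.$$
Summing over inputs gives $\mathbb E\sum_{a\in\mathcal T}N_g(a)\ge(p+1)s-8T\iota$.

Replacing $N_g$ by $N'$ costs at most $16T\iota$, by (5). Removing $w_{12}$ costs at most $(p+1)\rho$. Since $(p+1)(s-\rho)=T-\rho=\mathbb E|\mathcal T'|$, the claim follows. ∎

### A.3 Proof of Proposition 5.1

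The lower bound in (1) was noted in Section 3. For the upper bound, every $a$ satisfies
$$\mathbb 1\{N_g(a)\ne1\}\le(N'(a)-1)^2+\big(N_g(a)-N'(a)\big).$$
Since $(N'-1)^2=N'(N'-1)+(1-N')$, the two lemmas and (5) give $\mathbb E|\mathcal T'\cap B_g|\le48T\Gamma$. As $N_g(w_{12})\ge2$, condition (R2) yields
$$\frac{\mathbb E\,d(g)}{p-1}\le\frac{60\,\Gamma}{\kappa}.$$

It remains to show that the nearby linear function is the correct one. Let $v_{ij}$ be a task nearest to $g_{ij}$. Then $P(z_3\ne v_{12}\cdot x_3)\le U+60\Gamma/\kappa$. By (3), for all distinct $i,j,k$,
$$P(z_k\ne v_{ij}\cdot x_k)\le\zeta:=61K\Gamma/\kappa. \tag{6}$$

Given $(e_1,e_2,e_3)$, the input $x_4$ is uniform among $p-2\ge3$ possibilities. Two distinct tasks agree on at most one of them. Therefore
$$\tfrac23P(v_{12}\ne v_{13})\le P(v_{12}\cdot x_4\ne v_{13}\cdot x_4)\le2\zeta,$$
and the same holds with $v_{23}$ in place of $v_{13}$.

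So $v_{12}=v_{13}=v_{23}$ except with probability $6\zeta$. By (6), this common task fits $e_1$, $e_2$ and $e_3$ except with a further probability $3\zeta$. It then equals $w_{12}$, and $z_3$ is correct. Thus
$$\mathrm{err}=P(z_3\ne w_{12}\cdot x_3)\le9\zeta=549K\Gamma/\kappa.$$
Finally, $\Gamma\le24K(\mathrm{err}_{\rm id}+U+\mathrm{OD}_K/\rho)$ and $549\cdot24<14000$. ∎

## B Rigidity of Random Task Sets

Write $\sigma(g)=1-|B_g|/p^2$ for the fraction of points covered exactly once, and $Z(g)$ for the number of uncovered points. Any two lines of $g$ meet once, so
$$\sum_vN_g(v)=\sum_vN_g(v)(N_g(v)-1)=p(p+1). \tag{7}$$

### B.1 Two facts about lines

The first fact is standard. For $F:V\to\mathbb R$, let $\bar F$ be its mean on $V$, and $F(\ell)$ its mean on a line $\ell$.

**Lemma B.1 (Line averages).** $\ \sum_\ell(F(\ell)-\bar F)^2=\frac1p\sum_v(F(v)-\bar F)^2$.

*Proof.* Assume $\bar F=0$. Each point is on $p+1$ lines and each pair of points is on one. Hence
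$$p^2\sum_\ell F(\ell)^2=p\sum_vF(v)^2+\Big(\sum_vF(v)\Big)^2=p\sum_vF(v)^2.\qquad∎$$

The second is a version of the theorem of Szőnyi and Weiner (2012). We include a proof, by Rédei's lacunary-polynomial method, for completeness.

**Lemma B.2 (Stability).** *If $|B_g|\le p^2/32$, then $d(g)\le\sqrt{2|B_g|}$.*

*Proof.* Let $\Delta=\lfloor\sqrt{2|B_g|}\rfloor\le p/4$. Since $\binom{\Delta+2}2>Z(g)$, some nonzero $Q\in\mathbb F_p[X,Y]$ of degree at most $\Delta$ vanishes on the uncovered points. Let $\Phi$ be the product of $Q$ and the equations of the $p+1$ lines of $g$. Then $\Phi$ vanishes on $V$.

At least $p+1-\Delta$ of these equations do not divide $Q$. Take one such line $\ell$, and choose affine coordinates in which it is $Y=0$. Polynomial division gives
$$\Phi=(X^p-X)\Phi_1+(Y^p-Y)\Phi_2,\qquad\deg\Phi_i\le\Delta+1.$$
Setting $Y=0$ shows that $Y$ divides $\Phi_1$. Therefore
$$f(X):=(\Phi/Y)(X,0)=X^pf_1(X)+f_0(X),\qquad\deg f_1\le\Delta,\quad\deg f_0\le\Delta+1<p.$$
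On the other hand, $f$ is a nonzero constant times $Q(X,0)\prod_t(X-t)^{m_t}$, where $m_t=N_g(t,0)-1$ and $\sum_tm_t=p$. In particular, $\deg f\ge p$, so $f_1\ne0$. Consider
$$W=f_1f'-f_1'f=f_1f_0'-f_1'f_0,\qquad\deg W\le2\Delta.$$

Suppose $W=0$. Writing $f_0/f_1$ in lowest terms shows that its numerator and denominator have zero derivative. Their degrees are below $p$, so $f_0=cf_1$ for some $c\in\mathbb F_p$, and $f=(X+c)^pf_1$. Then $\sum_{t\ne-c}m_t\le\Delta$, which gives $d(g)\le\Delta$.

Suppose $W\ne0$. Since $(X-t)^{m_t-1}$ divides $W$ whenever $m_t\ge1$, at least $p-2\Delta$ points of $\ell$ have $N_g\ge2$. If this held for every choice of $\ell$, then (7) would give
$$p+|B_g|=\sum_{v:N_g(v)\ge2}N_g(v)\ge(p+1-\Delta)(p-2\Delta)\ge\tfrac38p^2.$$
This contradicts $|B_g|\le p^2/32$, so $W=0$ for some $\ell$. ∎

### B.2 Counting labelings

A union bound that treats all $p^{p+1}$ labelings alike does not reach the constant $3/2$. We show that labelings with large $\sigma(g)$ are rare, by using a small sample of their lines to confine many of the others to a short list. Encodings of this kind go back to Kleitman and Winston (1982).

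**Lemma B.3 (Counting).** *Fix $\xi>0$. For all sufficiently large $p$ and all $y\in[0,1]$, at most $p^{(y+\xi)p}$ labelings satisfy $\sigma(g)\ge1/(1+y)$.*

*Proof.* Fix $0<\epsilon<\min(\xi/17,1/2)$.

*Step 1: a test function.* There is a bounded $\varphi:\mathbb N_0\to\mathbb R$ with
$$\big|\mathbb E\,\varphi(\mathrm{Bin}(n,\epsilon))-\mathbb 1\{n=0\}\big|\le\epsilon\qquad\text{for all }n\ge0. \tag{8}$$
Indeed, $\varphi(k)=r^k$ with $0<r<1$ has expectation $\omega^n$, where $\omega=1-\epsilon+\epsilon r$. A summable sequence annihilating all these sequences $(\omega^n)_n$ defines a power series that vanishes on $(1-\epsilon,1)$, so it is zero. By the Hahn–Banach theorem, their span is uniformly dense among sequences tending to zero. This proves (8). Put $L=\sup|\varphi|$, which depends only on $\epsilon$.

*Step 2: a sample of lines.* Fix $g$ with $\sigma=\sigma(g)\ge1/(1+y)$. Let $u=Z(g)/p^2\le1-\sigma$, and let $t_x$ be the fraction of points of $\ell_x$ with $N_g=1$. Form $S\subset R$ by keeping each input independently with probability $\epsilon$, and set
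$$F(v)=\varphi\big(|\{x\in S:v\in\ell_x\}|\big).$$
By (8), $\mathbb E\bar F\le u+\epsilon$. Changing the membership of one input changes $\bar F$ by at most $2L/p$, so the Efron–Stein inequality gives $\operatorname{Var}\bar F=O(L^2/p)$.

Given $x\notin S$, the values of $F$ on $\ell_x$ are independent, because every other line meets $\ell_x$ once. By (8), their average has mean at least $t_x-\epsilon$. Its variance is at most $L^2/p$. For large $p$, Chebyshev's and Markov's inequalities therefore give a set $S$ with
$$|S|\le2\epsilon p,\qquad\bar F\le u+2\epsilon,\qquad F(\ell_x)\ge t_x-2\epsilon\ \text{ for all but }3\epsilon p\text{ inputs }x.$$

*Step 3: a short list.* Let $\mathcal C=\{\ell:F(\ell)>\bar F+\epsilon\}$. This set is determined by $S$ and $g|_S$, and Lemma B.1 gives $|\mathcal C|\le pL^2/\epsilon^2$. It contains all but $3\epsilon p$ of the lines $\ell_x$ with $t_x>u+5\epsilon$.

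Let $m$ be the number of inputs with $t_x\le u+5\epsilon$. Then
$$\sigma p=\sum_xt_x\le(p+1-m)+m(1-\sigma+5\epsilon).$$
Since $\sigma\ge1/2$ and $(1-\sigma)/\sigma\le y$, we get $m\le yp+2+10\epsilon(p+1)\le(y+11\epsilon)p$. So at most $(y+14\epsilon)p$ lines of $g$ lie outside $\mathcal C$.

*Step 4: encoding.* Specify $g$ by giving $S$, the values $g|_S$, the lines of $g$ in $\mathcal C$, and the values in the remaining directions. For large $p$, the number of descriptions is at most
$$2^{p+1}\,p^{2\epsilon p}\,2^{pL^2/\epsilon^2}\,p^{(y+14\epsilon)p}\le p^{(y+17\epsilon)p}.\qquad∎$$

### B.3 Proof of Theorem 5.1

Let $s=T/p\ge(\frac32+\eta)\log p$. A convex function of a sum sampled without replacement has no larger expectation than with replacement (Hoeffding, 1963, Theorem 4). Thus, for $B\subset V$ and $\lambda>0$,
$$\mathbb E\,\lambda^{|\mathcal T\cap B|}\le\big(1+(\lambda-1)|B|/p^2\big)^T. \tag{9}$$
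Taking $\lambda=4$, a given line violates (R1) with probability at most $e^{-(4\log4-3)s}\le p^{-3}$. There are $p(p+1)$ lines, so (R1) holds with high probability.

Choose $\lambda\in(0,\frac1{100}]$ and $\beta\in(0,\frac14]$ small, put $b=\beta^2/2$, and then choose $\kappa$ small, so that
$$2(1-\lambda)(1-2\beta)-2\kappa\log\tfrac1\lambda\ge\frac{3+\eta}{3/2+\eta},\qquad2\kappa\log\tfrac1\lambda\le\frac b{400}.$$
For large $p$ we have $\kappa s\ge1$. So (R2) follows if $|\mathcal T\cap B_g|>2\kappa s\,d(g)$ whenever $d(g)\ge1$.

**Labelings near a linear function.** Suppose $1\le r=d(g)\le\beta p$, and let $w$ be a nearest task. The lines of $g$ arise from the lines through $w$ by replacing $r$ of them with parallel lines.

Every point on exactly one of these $2r$ removed or added lines belongs to $B_g$. Indeed, such a point has $N_g\in\{0,2\}$ unless it is $w$, and $N_g(w)\ge2$. There are at least $2r(p-2r)\ge2rp(1-2\beta)$ such points.

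This set of points is determined by $r$ pairs of parallel lines, so there are at most $p^{3r}$ possibilities for it. By (9), a given one contains at most $2\kappa sr$ training tasks with probability at most
$$\exp\Big(2\kappa sr\log\tfrac1\lambda-2(1-\lambda)(1-2\beta)sr\Big)\le p^{-(3+\eta)r}.$$
The total failure probability is at most $\sum_{r\ge1}p^{-\eta r}=o(1)$.

**Labelings far from linear functions.** If $d(g)>\beta p$, Lemma B.2 gives $|B_g|\ge bp^2$. Put $y=\min\{1,1/\sigma(g)-1\}$, with $y=1$ if $\sigma(g)=0$. Then $y\ge b$ and $\sigma(g)\le1/(1+y)$.

Using (9) and $\log(1+y)\ge y\log2$, we obtain
$$\Pr\big(|\mathcal T\cap B_g|\le2\kappa T\big)\le\lambda^{-2\kappa T}\Big(\frac{1+\lambda y}{1+y}\Big)^T\le\exp\Big(T\Big[\frac b{400}-0.683\,y\Big]\Big).$$
Take $\xi=b/200$. At most $p^{(y+\xi)p}\le\exp(\frac23(y+\xi)T)$ labelings have a given value of $y$. This follows from Lemma B.3 when $y<1$, and from the total count $p^{p+1}$ when $y=1$.

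The product of the two bounds is at most $e^{-bT/100}$, and $y$ takes at most $p^2+1$ values. Since $s\,d(g)\le T$, this completes the proof. ∎

### B.4 The case $p=29$, $T=512$

Condition (R1) is automatic because $4T/p>p$. Since $d(g)\le28$ and $28T/p<500$, condition (R2) holds with $\kappa=1/500$ if every nonlinear labeling leaves some training task uncovered.

Let $r=d(g)\ge1$ and $k=p+1-r$. The $r$ removed lines through a nearest task contain $r(p-1)$ other points, and each added line covers at most $r-1$ of them. So $Z(g)\ge r(p-r)$.

Also, (7) gives $\sum_v(N_g(v)-1)(k-N_g(v))=-pr$. Uncovered points contribute $-k$ each, and the other terms are nonnegative. So $Z(g)\ge pr/k$. Together, these bounds give $Z(g)\ge120$ for all $r\ge5$.

A given set of $Z$ points misses $\mathcal T$ with probability at most $(329/841)^Z\le e^{-0.938Z}$. At most $841\cdot840^r$ labelings have $d(g)=r$. The failure probability is therefore at most
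$$\sum_{r=1}^4841\cdot840^r\,e^{-0.938\,r(29-r)}+29^{30}e^{-0.938\cdot120}<2\cdot10^{-5}.\qquad∎$$

## C Predictors That Escape the Certificate

### C.1 Relabeled predictors

Given permutations $\tau_x$ of $\mathbb F_p$, let $M_\tau$ be the Bayes predictor for the random function $x\mapsto\tau_x(w\cdot x)$, with $w$ uniform. Any two labels in distinct directions are jointly uniform and determine the function. So $P^\pi_{\mathbf x}$ does not depend on $\pi$, and $\mathrm{EU}=\mathrm{AU}=\mathrm{OD}_1=0$. This remains true however $M_\tau$ is defined on contexts that fit none of these functions.

### C.2 Proof of Theorem 4.2

We first show that, with high probability, two parallel lines miss $\mathcal T$. By monotonicity, we may assume $\eta\le1/2$ and $T=\lfloor(\frac32-\eta)p\log p\rfloor$. Put $\omega=e^{-T/p}\ge p^{-3/2+\eta}$.

A union of $j\le4$ distinct lines has $m=jp-O(1)$ points. It misses $\mathcal T$ with probability
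$$\prod_{i<m}\Big(1-\frac T{p^2-i}\Big)=(1+o(1))\,\omega^j.$$
Let $Y$ count unordered pairs of parallel lines that miss $\mathcal T$. Then $\mathbb EY\sim p^3\omega^2/2\to\infty$. Distinguishing pairs that share zero, one or two lines gives
$$\mathbb EY^2\le(1+o(1))(\mathbb EY)^2+O(p^4\omega^3)+\mathbb EY=(1+o(1))(\mathbb EY)^2.$$
So $Y>0$ with high probability.

Take such lines $\ell,\ell'$. There is one direction of inputs $x$ for which $v\cdot x$ is constant on each of them. For those inputs, let $\tau_x$ swap the two constants. For all others, let $\tau_x$ be the identity.

No label of a training task changes, so $M_\tau$ has $\mathrm{err}_{\rm id}=0$. It is wrong whenever the task lies on $\ell$ and the query has the special direction. ∎

### C.3 Proof of Proposition 4.1

Define $h(\alpha,\alpha')=\alpha'^2/\alpha$ for $\alpha\ne0$, and $h(0,\alpha')=0$. This function is homogeneous of degree one, and $h(1,t)=t^2$. So it agrees with any linear function in at most two directions other than that of $(0,1)$.

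Let $M_h$ be the relabeled predictor with $\tau_x(z)=z+h(x)$. Its two-example prediction is correct only if $h$ agrees with a linear function at $x_1,x_2,x_3$. One of these inputs must then have the direction of $(0,1)$. Hence $\mathrm{err}(w)\ge1-\frac3{p+1}$ for every $w$.

**Part (b).** If the first two examples fit a training task, follow that task. Otherwise follow $M_h$. This predictor is deterministic on two-example contexts, has $\mathrm{err}_{\rm id}=0$, and retains the error of $M_h$ on unseen tasks. In every order, its four-example law is within $\rho$ in total variation of that of $M_h$. So $\mathrm{OD}_1\le2\rho$.

**Part (c).** Four correct examples in distinct directions fit no function $x\mapsto w\cdot x+h(x)$. We may therefore define $M_h$ on such contexts, and on longer ones, to follow a training task if one fits and to output $0$ otherwise.

**Part (d).** Take $\tau_x(z)=z+h(x)$ on $\mathcal X_{\rm test}$, and the identity elsewhere.

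**Part (a).** If the first two examples fit a training task, follow that task. Otherwise, call a label *forbidden* if the new example and some earlier example would fit a training task. Predict uniformly among the labels that are not forbidden, or among all labels if none remains. Then $\mathrm{err}_{\rm id}=0$.

Let $P_0$ be the law of four examples with independent uniform labels, and take expectations under $P_0$. Let $\mu_i$ be the fraction of the line $\{v:v\cdot x_i=z_i\}$ that lies in $\mathcal T$. This line is uniform, so $\mathbb E\mu_i=\rho$, and Lemma B.1 gives $\operatorname{Var}\mu_i\le\rho/p$.

Let $\gamma_k$ be the fraction of forbidden labels at step $k$. The Bonferroni inequalities give
$$\gamma_k\le\sum_{i<k}\mu_i,\qquad\mathbb E\Big[\sum_{i<k}\mu_i-\gamma_k\Big]\le\binom{k-1}2\,\mathbb E\mu_k^2.$$
Consequently,
$$\mathbb E|\gamma_3+\gamma_4-5\rho|\le\varepsilon:=5\sqrt{\rho/p}+4(\rho^2+\rho/p).$$

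Let $G$ be the event that no pair of examples fits a training task, so that $P_0(G)\ge1-6\rho$. On $G$, the density of $P$ with respect to $P_0$ is
$$\frac1{(1-\gamma_3)(1-\gamma_4)}\ge1+\gamma_3+\gamma_4.$$
Let $P_{\mathcal T}$ be the law of four examples from a uniform training task, and set
$$\nu=(1+5\rho)\,P_0|_G+\rho\,P_{\mathcal T}.$$
This measure is invariant under reordering and has mass at least $1-30\rho^2$. The positive part of $\nu-P$ has mass at most $\varepsilon$, and by symmetry so does that of $\nu-P^\pi$. Therefore
$$\mathrm{OD}_1\le30\rho^2+2\varepsilon=o(\rho).$$
The accuracy is at most $\rho+\mathbb E\gamma_3+1/p\le3\rho+1/p$, so $\mathrm{err}\to1$.

Finally, every predictor is the model average of a point mass, which has $\mathrm{EU}=0$. It is also the average of deterministic predictors obtained by sampling an answer for each prompt, which has $\mathrm{AU}=0$. ∎
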